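\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\p}{\mathbf{p}}

\title{Typical Invincible Strategies of Iterated Prisoner's Dilemma\\ with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy for the Iterated Prisoner's Dilemma is invincible if no opponent can outscore it in long run average payoff. Wang and Lin showed that, edge cases aside, a one memory strategy is invincible iff $p_4=0$ and $p_2+p_3\le1$. We prove an asymptotic counterpart for probabilistic strategies that remember $n$ rounds, as $n\to\infty$. An invincible strategy must be firm: it defects after $n$ rounds of mutual defection. Let $\mu$ be the largest probability with which a strategy cooperates after $n$ defections of its own, and let $\gamma=2.678\ldots$ be the root above $1$ of $e^{\gamma-1}=2\gamma$. For all but a vanishing fraction, by volume, of the choices of its other $4^n-2^n$ probabilities, a firm strategy is invincible if $\mu\le e^{-\gamma n-n^{3/4}}$ and is not invincible if $\mu\ge e^{-\gamma n+n^{3/4}}$. Moreover, all but a vanishing fraction of the invincible strategies themselves have $\mu$ between these two values. The proportion of firm strategies that are invincible, which is $1/2$ for $n=1$, is $\exp(-(\gamma+o(1))\,n2^n)$.
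\end{abstract}

\section{Introduction}

The Iterated Prisoner's Dilemma (IPD) is the standard model of a lasting relationship between two selfish agents. In every round each of them cooperates ($C$) or defects ($D$), and they are paid according to Table~\ref{PD}, where $T>R>P>S$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $(R,R)$ & $(S,T)$\\ \hline
$D$ & $(T,S)$ & $(P,P)$\\ \hline
\end{tabular}
\caption{Prisoner's Dilemma}\label{PD}
\end{table}

Since Press and Dyson \cite{PD} found the zero determinant strategies, much attention has gone to what one player can guarantee on her own. A basic guarantee is never to earn less than the opponent. Wang and Lin \cite{WL17,WL20} call strategies with this property \emph{invincible}. They have also been called unbeatable \cite{DOS}, competitive \cite{HTS}, defensible \cite{YBC} and rival \cite{MB20}. Let $p_1,\dots,p_4$ be the probabilities of cooperating after $CC,CD,DC,DD$. The main theorem of \cite{WL17} says that, up to edge cases, a one memory strategy is invincible iff
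\begin{equation}\label{WL}
p_4=0\quad\text{and}\quad p_2+p_3\le1 .
\end{equation}
In particular, invincible strategies fill half of the cube of \emph{firm} strategies \cite{Akin}, those with $p_4=0$. Hilbe, Traulsen and Sigmund \cite{HTS} had earlier obtained the corresponding characterization for discounted payoffs.

Much less is known for longer memory. Yi, Baek and Choi \cite{YBC} and Murase and Baek \cite{MB20,MB23} examined deterministic strategies of memory up to three by computer, and \cite{MB23} observes that the proportion of invincible ones tends to fall as memory grows. Glynatsi et al.\ \cite{GNH} characterized a different class, the partners, among strategies that react to the opponent's last two or three moves. Ueda \cite{Ueda} studied the existence of unbeatable strategies in multi-player games. Any single strategy with finite memory can be tested by solving a Markov decision process (cf.\ \cite{WL19,Put}). We know of no earlier result that says, for growing memory, what the invincible probabilistic strategies look like or how many there are.

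In this paper we answer both questions asymptotically, measuring sets of strategies by volume. Write the inequality in (\ref{WL}) as $p_3\le1-p_2$. It then says that the probability of resuming cooperation after one's own defection must stay below a threshold. We show that for large memory $n$, and for typical values of the other entries, invincibility is still decided by one equation and one threshold. The threshold is $e^{-\gamma n+o(n)}$, where
\[
\gamma=2.678\ldots\quad\text{is the root above $1$ of}\quad e^{\gamma-1}=2\gamma .
\]
Invincible strategies are so rare that this alone does not describe them, since most of them might have atypical entries. We therefore also prove that almost all invincible strategies lie at this threshold, and we find the logarithm of their volume up to a factor $1+o(1)$.

Section~2 recalls the game and credits the tools we use. Section~3 introduces $n$ memory strategies. Section~4 states and proves the main result, Theorem~\ref{main}, and Section~5 concludes.

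\section{Background}

\subsection{Iterated Prisoner's Dilemma}

The players are X and Y. We write $1$ for $C$ and $0$ for $D$. A \emph{round} is a pair $(a,b)$ of actions, that of X first. In such a round Y earns $(T-S)(a-b)$ more than X. So the comparison of average payoffs depends only on the \emph{lead} of Y after $t$ rounds,
\[
L_t=\sum_{i=1}^t(a_i-b_i).
\]
We use no property of the payoffs other than $T>S$. Player Y may randomize and may remember the whole history.

\subsection{Tools from Earlier Work}

Theorem~\ref{pot} below is the usual linear programming duality for average reward decision processes \cite{Put}, and we claim no novelty for it. The number $\gamma$ is the maximal speed of a binary branching random walk with standard exponential steps \cite{Big}. Lemma~\ref{block}(iii) adapts a known second moment argument with cyclic shifts for such walks (cf.\ \cite{McD}). The weight function in Lemma~\ref{avoid} is modelled on that of Erd\H{o}s and Selfridge \cite{ES}. The conditioning in Lemma~\ref{trap} is a variant of the presampling and density restoring arguments of \cite{Unr,GLMWZ}. We prove everything we need from these sources.

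\section{$n$ Memory Strategies}

A \emph{state} is a sequence of $n$ rounds, oldest first, and $W$ is the set of all $4^n$ states. We write a sequence of rounds as $(x,y)$, where $x$ is the \emph{own word} (the actions of X) and $y$ is the \emph{opponent word}. For a sequence $z$ of $|z|$ rounds, $w\cdot z$ is the state formed by the last $n$ rounds of $w$ followed by $z$.

An \emph{$n$ memory strategy} of X is a vector $\p\in[0,1]^W$, where $p_w$ is the probability of cooperating in state $w$. Put $p(1|w)=p_w$ and $p(0|w)=1-p_w$. The \emph{likely} action at $w$ is $1$ if $p_w>1/2$ and $0$ otherwise. The other action is \emph{unlikely}. Let
\[
o=(0^n,0^n),\qquad G=\{(0^n,y):y\in\{0,1\}^n\},\qquad \mu(\p)=\max_{w\in G}p_w .
\]
The strategy is \emph{firm} if $p_o=0$. Firm strategies form a unit cube of dimension $4^n-1$. The volume of a subset of this cube is its probability when the entries other than $p_o$ are independent and uniform on $[0,1]$.

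Suppose that Y plays a fixed word $y$ from state $w$. Let $\pi(x|w,y)$ be the probability that X plays $x$ in these rounds. For $f:W\to\mathbb R$ put
\[
\av{f}_{w,y}=\sum_x\pi(x|w,y)\,f(w\cdot(x,y)),
\]
and let $g(w,y)$ be the expected lead that Y collects in these rounds.

We use the parameters
\[
k=\lceil n^{1/3}\rceil,\qquad m=\lceil n/k\rceil,\qquad \ell=\lceil6\log_2n\rceil,\qquad K=2^{\ell+2},\qquad \Delta=n^{0.7}.
\]
Note that $m\ell+k^2=o(\Delta)$, $n=o(k\Delta)$ and $\Delta\log n=o(n^{3/4})$. In all lemmas, $n$ is assumed to exceed a suitable absolute constant.

Call a state \emph{periodic} if its last $n-k$ rounds have a period $d\in\{1,\dots,k\}$.

\begin{lemma}\label{per}
At most $2\cdot16^k$ states are periodic. If $w$ is not periodic, then the states $w\cdot z$ with $|z|\le k$ are distinct and differ from $o$.
\end{lemma}

\begin{proof}
The count is at most $4^k\sum_{d\le k}4^d$. Distinct sequences $z$ of equal length give distinct states. If $w\cdot z=w\cdot z'$ with $|z|<|z'|\le k$, then comparing the first $n-|z'|$ rounds shows that the last $n-|z|$ rounds of $w$ have period $|z'|-|z|$. If $w\cdot z=o$, they have period $1$.
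\end{proof}

Finally, define the averaging operator
\[
Af(w)=4^{-k}\sum_{|z|=k}f(w\cdot z).
\]
It preserves $\sum_wf(w)$, and $A^mf$ is the constant $4^{-n}\sum_wf(w)$.

\section{Invincible Strategies}

\subsection{Potentials}

\begin{definition}[Invincible Strategy]
A strategy $\p$ is invincible if $\limsup_{t\to\infty}\E L_t/t\le0$ for every initial state and every strategy of Y.
\end{definition}

The role of the initial state is discussed in Section~\ref{edge}.

\begin{definition}[Potential]
A potential of $\p$ is a function $h:W\to\mathbb R$ with minimum $0$ such that
\begin{equation}\label{bell}
h(w)\ge p_w-b+\sum_{a}p(a|w)\,h(w\cdot(a,b))\qquad\text{for all }w\in W,\ b\in\{0,1\}.
\end{equation}
\end{definition}

\begin{theorem}\label{pot}
For every $n$, a strategy $\p$ is invincible iff it has a potential. In that case $\p$ is firm, and every potential has $h(o)=0$.
\end{theorem}

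\begin{proof}
\textbf{Necessity.} If there is no potential, then (\ref{bell}) has no solution, because constants can be added to $h$. By Farkas' lemma there is a probability vector $\nu(w,b)$ with $\sum\nu(w,b)(p_w-b)>0$ and
\[
\sum_b\nu(v,b)=\sum_{w,a,b:\ w\cdot(a,b)=v}\nu(w,b)\,p(a|w)\qquad\text{for all }v\in W.
\]
Let Y play $b$ at $w$ with probability proportional to $\nu(w,b)$, and defect where both values vanish. The marginal of $\nu$ on $W$ is stationary for the resulting Markov chain. Hence $\lim\E L_t/t>0$ for some initial state.

\textbf{Sufficiency.} Let $w_t$ be the state after $t$ rounds. By (\ref{bell}), $L_t+h(w_t)$ is a supermartingale against every opponent. Thus $\E L_t\le\max h$.

For the last claim, let $h(w)=0$. Then (\ref{bell}) with $b=0$ gives $p_w=0$ and $h(w\cdot(0,0))=0$. Repeating this step leads to $o$.
\end{proof}

The supermartingale also shows that, for words $x,y$ of length $j$,
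\begin{align}
h(w)&\ge g(w,y)+\av h_{w,y}\ge\av h_{w,y}-j,\label{iter}\\
h(w)+j&\ge\pi(x|w,y)\,h(w\cdot(x,y)).\label{path}
\end{align}

For $n=1$ we recover the theorem of \cite{WL17}, together with the exception $p_2=1$ noted there.

\begin{corollary}\label{one}
A one memory strategy is invincible iff $p_4=0$, $p_2+p_3\le1$ and $p_2<1$.
\end{corollary}

\begin{proof}
If $h$ is a potential, then $p_4=0$ and $h(DD)=0$. Now (\ref{bell}) gives $1\ge h(DC)\ge p_3(1+h(CD))$ and $(1-p_2)(1+h(CD))\ge1$, which imply the conditions. Conversely, under the conditions, $h(w)=p_w/(1-p_2)$ satisfies (\ref{bell}).
\end{proof}

\subsection{Invincible Strategies with Long Memory}

We can now state the main result. Recall that $\Delta=n^{0.7}$.

\begin{theorem}\label{main}
There are sets $\Omega_n\subseteq[0,1]^{W\setminus G}$ whose volume tends to $1$ such that the following hold for all sufficiently large $n$.
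\begin{enumerate}
\item[(a)] \textbf{Necessity.} If $\p|_{W\setminus G}\in\Omega_n$ and $\p$ is invincible, then
\[
p_o=0\quad\text{and}\quad\mu(\p)\le e^{-\gamma n+2\Delta}.
\]
\item[(b)] \textbf{Sufficiency.} If $\p|_{W\setminus G}\in\Omega_n$, then $\p$ is invincible whenever
\[
p_o=0\quad\text{and}\quad\mu(\p)\le e^{-\gamma n-5\Delta}.
\]
\item[(c)] \textbf{Structure.} In the cube of firm strategies, all but a fraction $\exp(-2^n)$ of the invincible strategies satisfy
\[
|\ln\mu(\p)+\gamma n|\le n^{3/4}.
\]
\item[(d)] \textbf{Proportion.} The volume of the invincible strategies in that cube is
\[
\exp\big(-(\gamma n+O(n^{3/4}))\,2^n\big).
\]
\end{enumerate}
\end{theorem}

In (a) and (b) the entries on $G$ may be chosen in any way, with knowledge of the other entries. Parts (c) and (d) concern all invincible strategies and do not involve $\Omega_n$.

The idea is as follows. Outside $G$, a typical strategy cooperates about half of the time, so Y gains at a constant rate. Play enters $G$ only after X defects $n$ times in a row. Y has $2^n$ ways to answer such a run, and the best of them makes its probability about $e^{-\gamma n}$. One exit from $G$ is therefore worth about $e^{\gamma n}$ to Y, and X must make exits correspondingly rare. For (c) and (d) we must show that X cannot do better with some other set in place of $G$. We therefore begin with a bound that holds for an arbitrary small set of states.

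\subsection{Lower Bounds on Potentials}

The first lemma gives Y three ways to play a block of $k$ rounds against random entries.

\begin{lemma}\label{block}
Let $w$ be non-periodic, and let the entries $p_{w\cdot z}$, $|z|<k$, be independent and uniform. Fix a function $f\ge0$ on $W$, a set $\mathcal Y\subseteq\{0,1\}^k$ with $|\mathcal Y|\ge2^k/(2k)$, and words $x(y)\in\{0,1\}^k$ for $y\in\mathcal Y$. Each of the following statements fails with probability at most $e^{-n^2}$.
\begin{enumerate}
\item[(i)] Some $y\in\{0,1\}^k$ has $\av f_{w,y}\le K\,Af(w)$.
\item[(ii)] Some $y\in\{0,1\}^k$ has $g(w,y)\ge k/5$ and $\av f_{w,y}\le2^{k-\ell+4}Af(w)$.
\item[(iii)] Some $y\in\mathcal Y$ has $\pi(x(y)|w,y)\le e^{-\gamma(k-\ell)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=k-\ell$, and condition throughout on the entries with $|z|<\ell$. By Lemma~\ref{per} the others fall into $2^\ell$ independent groups, according to the first $\ell$ actions of Y in $z$, which we call the \emph{prefix}. The numbers $\pi(x|w,y)$ depend only on the group of the prefix of $y$. It suffices to find $2^\ell/n$ prefixes, each of which extends to a suitable $y$ with probability at least $n^{-3}$. The failure probability is then at most $\exp(-2^\ell n^{-4})\le e^{-n^2}$.

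Let $\sigma(y)=\sum_xf(w\cdot(x,y))$, so that $\sum_y\sigma(y)=4^kAf(w)$. Since $\E\,\pi(x|w,y)\le2^{-r}$, we have $\E\av f_{w,y}\le2^{-r}\sigma(y)$.

(i) At least half of all $y$ have $\sigma(y)\le2^{k+1}Af(w)$, so at least half of the prefixes have such an extension. By Markov's inequality it is suitable with probability at least $1/2$.

(ii) Consider the $4^\ell$ words $y$ that vanish after position $2\ell$. At least half of them have $\sigma(y)\le2\cdot4^{r}Af(w)$, so at least half of the prefixes have such an extension $y$. For this $y$, the bound $\av f_{w,y}\le2^{r+4}Af(w)$ fails with probability at most $1/8$. The expected number of cooperations of X in the last $r$ rounds is a function of the entries, with values in $[0,r]$ and mean $r/2$. So it is at least $r/4$ with probability at least $1/3$, and then $g(w,y)\ge r/4-2\ell\ge k/5$. Thus $y$ is suitable with probability at least $1/3-1/8$.

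(iii) At least $2^\ell/(4k)$ prefixes have at least $2^r/(4k)$ extensions in $\mathcal Y$. Fix one such prefix and let $y$ range over these extensions. For $1\le i\le r$, let $\xi_i(y)$ be minus the logarithm of the factor that round $\ell+i$ contributes to $\pi(x(y)|w,y)$. For each $y$ these are independent standard exponential variables.

Let $\Gamma_j$ denote a sum of $j$ such variables. Since $\gamma e^{1-\gamma}=1/2$, Chernoff's bound and the estimate $r!\le e\sqrt r\,(r/e)^r$ give
\[
\Pr(\Gamma_j\ge\gamma j)\le2^{-j},\qquad
\Pr(\Gamma_r\ge\gamma r)\ge e^{-\gamma r}\frac{(\gamma r)^{r-1}}{(r-1)!}\ge\frac{2^{-r}}{8\sqrt r}.
\]
Let $E_y$ be the event that $\sum_{i>j}\xi_i(y)\ge\gamma(r-j)$ for all $0\le j<r$. It implies that $y$ is suitable. A sequence with nonnegative sum has a cyclic shift whose terminal sums are all nonnegative. Applying this to the numbers $\xi_i(y)-\gamma$ gives $\Pr(E_y)\ge2^{-r}/(8r^{3/2})$. So the number $N$ of events $E_y$ that occur has $\E N\ge1/(32kr^{3/2})$.

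At most $2^{r-i}$ words $y'$ first differ from $y$ at position $\ell+i$. For such a word, $\xi_{i+1}(y'),\dots,\xi_r(y')$ use entries that do not occur in $E_y$. Hence $\Pr(E_y\cap E_{y'})\le2^{-(r-i)}\Pr(E_y)$. It follows that $\E N^2\le(r+1)\E N$, and $\Pr(N>0)\ge\E N/(r+1)\ge n^{-3}$.
\end{proof}

For $Z\subseteq W$, let $Z^+$ consist of the periodic states and of all $w$ such that $w\cdot z\in Z$ for some $z$ with $0\le|z|<k$. Let $\chi$ be the indicator function of $Z^+$, and put
\[
F_Z=\sum_{j=0}^{2m-1}K^jA^j\chi .
\]

\begin{lemma}\label{avoid}
Let $|Z|\le2^{n+3k}$. Then $F_Z>1/8$ on at most $e^\Delta2^n$ states. Moreover, there is a family of at most $n4^n$ \emph{failure events} with the following properties. Each is determined by at most $4^k$ entries outside $Z$ and has probability at most $e^{-n^2}$. If $\p$ lies in none of them, then every potential $h$ of $\p$ satisfies
\[
h(w)\ge e^{\gamma n-\Delta}\qquad\text{whenever }F_Z(w)\le1/8 .
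\]
\end{lemma}

\begin{proof}
We have $|Z^+|\le4^k|Z|+2\cdot16^k\le2^{n+6k}$. Hence $\sum_wF_Z(w)\le2mK^{2m}2^{n+6k}\le e^\Delta2^n/8$, which gives the first claim.

We shall use statements of Lemma~\ref{block} $2m+1$ times at each $w\notin Z^+$, with data that depend only on $Z$ and $w$. Their failures are the failure events. They have the required properties by the definition of $Z^+$. Assume that none occurs, and let $h$ be a potential.

\medskip\noindent\textbf{Step 1: measuring the danger of entering $Z^+$.} Put
\[
\Phi=\sum_{j=0}^{m-1}(2/3)^j2^{jk}A^j\chi,\qquad\varphi=(2/3)^m2^{7k}.
\]
Then $\Phi\ge1$ on $Z^+$, and $0\le\Phi\le3\cdot2^n$ everywhere. Also $(2/3)^m2^{mk}A^m\chi\le\varphi$, because $mk\le n+k$ and $A^m\chi=4^{-n}|Z^+|$. Shifting the index of summation gives
\begin{equation}\label{drift}
2^kA\Phi\le\tfrac32(\Phi+\varphi).
\end{equation}
Define
\[
\tau=k\varphi,\qquad\alpha=\frac{10k}{\tau},\qquad\kappa=\frac{\gamma(k-2\ell)}{\ln(3/2)},\qquad M=(2^{k+1}\tau)^{-\kappa},\qquad V=\alpha\Phi+M\Phi^\kappa .
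\]
Here $\ln M=\gamma(k-2\ell)m-O(k^2)=\gamma n-o(\Delta)$ and $\ln\alpha=O(m)$. In particular $\alpha\le M$ and $M/2\ge e^{\gamma n-\Delta}$.

\medskip\noindent\textbf{Step 2: a good block for Y.} We claim that every $w\notin Z^+$ has a word $y\in\{0,1\}^k$ with
\begin{equation}\label{lyap}
\av V_{w,y}<V(w)+g(w,y).
\end{equation}

First let $\Phi(w)\le\tau$. Then $2^kA\Phi(w)\le2\tau$ by (\ref{drift}). Take $y$ from Lemma~\ref{block}(ii) with $f=\Phi$. It satisfies $\alpha\av\Phi_{w,y}\le320k2^{-\ell}\le1$. Every state $w\cdot z$ with $|z|=k$ has $\Phi\le4^kA\Phi(w)\le2^{k+1}\tau$, and hence $M\Phi^\kappa\le1$. So $\av V_{w,y}\le2<k/5\le g(w,y)$.

Now let $\Phi(w)>\tau$, and put $\sigma(y)=\sum_x\Phi(w\cdot(x,y))$. By (\ref{drift}), the average of $\sigma(y)$ over $y$ is at most $\frac32(1+\frac1k)\Phi(w)$. Let $\beta=\frac32(1+\frac1k)^2\le1.6$. By Markov's inequality the set
\[
\mathcal Y=\{y:\sigma(y)\le\beta\Phi(w)\}
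\]
has at least $2^k/(k+1)$ elements. Let $x(y)$ maximize $\Phi(w\cdot(x,y))$, and take $y\in\mathcal Y$ from Lemma~\ref{block}(iii). If X plays $x(y)$, the new value of $\Phi$ is at most $\beta\Phi(w)$. Otherwise it is at most $\sigma(y)/2\le0.8\,\Phi(w)$. Therefore $\av\Phi_{w,y}\le0.85\,\Phi(w)$, and
\[
\frac{\av{\Phi^\kappa}_{w,y}}{\Phi(w)^\kappa}\le0.8^\kappa+e^{-\gamma(k-\ell)}\beta^\kappa=0.8^\kappa+e^{-\gamma\ell}(1+1/k)^{2\kappa}\le1,
\]
since $\kappa=\Theta(k)$. Thus $\av V_{w,y}\le V(w)-0.15\,\alpha\tau=V(w)-1.5k$. As $g(w,y)\ge-k$, the claim follows.

By (\ref{iter}) and (\ref{lyap}), $(h+V)(w)>\av{h+V}_{w,y}$ for $w\notin Z^+$. So $h+V$ attains its minimum in $Z^+$, where it is at least $M$. Since $V\le2M\Phi$ where $\Phi\le1$, and $h\ge0$, we obtain
\begin{equation}\label{base}
h\ge M(1-2\Phi)\quad\text{on }W.
\end{equation}

\medskip\noindent\textbf{Step 3: replacing $\Phi$ by $F_Z$.} Let $\rho=\frac32K2^{-k}\le2^{-2k/3}$ and
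\[
f_t=\sum_{j=0}^{t-1}K^jA^j\chi+\rho^t\Phi .
\]
By (\ref{drift}), $KAf_t\le f_{t+1}+\varphi$. We show by induction that
\[
h\ge M(1-2f_t-2t\varphi)-tk\qquad(0\le t\le2m).
\]
The case $t=0$ is (\ref{base}). Assume the bound for $t$. On $Z^+$ the bound for $t+1$ holds because $f_{t+1}\ge1$ there. At $w\notin Z^+$, Lemma~\ref{block}(i) gives $y$ with $\av{f_t}_{w,y}\le f_{t+1}(w)+\varphi$, and the bound follows from (\ref{iter}).

At $t=2m$ we have $\rho^t\Phi\le3\cdot2^{-n/3}$, and both $t\varphi$ and $tk/M$ tend to $0$. Hence $h\ge M(3/4-2F_Z)$, which is at least $M/2$ where $F_Z\le1/8$.
\end{proof}

\subsection{Necessity}

Let $\Omega_n'$ be the set of choices of the entries outside $G$ that avoid all failure events for $Z=G$. Its volume is at least $1-n4^ne^{-n^2}$. We will take $\Omega_n\subseteq\Omega'_n$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Theorem~\ref{pot}, $\p$ is firm and has a potential $h$. Every state of $G^+$ is periodic or has an own word ending in $n-k$ zeros.

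Let $w$ be a non-periodic state whose own word has a $1$ among its last $k+1$ letters. Then $w\notin G^+$. Append $jk$ uniformly random rounds to $w$. The own word of the result ends in $n-k$ zeros only if at least $n-2k$ prescribed new letters vanish. The result is periodic with period $d$ only if each of its last $\min(jk,n-2k)$ rounds repeats the round $d$ steps earlier. Hence
\[
A^j\chi(w)\le2^{-(n-2k)}+k4^{-\min(jk,\,n-2k)}\qquad(j\ge1).
\]
Since $K^{2m}=e^{o(n)}$ and $kK4^{-k}\to0$, it follows that $F_G(w)\le1/8$. By Lemma~\ref{avoid}, $h(w)\ge e^{\gamma n-\Delta}$.

Next let $v$ be any state whose own word ends in $1$, and let $x,y$ have length $k$. If $v\cdot(x,y)$ is periodic, then $y$ is determined by $v$ and the period. As $2^k>k$, there is a word $y$ for which all states $v\cdot(x,y)$ are of the kind just treated. By (\ref{iter}), $h(v)\ge e^{\gamma n-\Delta}-k$.

Finally fix $y\in\{0,1\}^n$. Start at $o$, let Y play $y$ and then $0$, and stop as soon as X cooperates. If X defects in the first $n$ rounds, the state is $(0^n,y)$. So X cooperates within these $n+1$ rounds with probability at least $p_{(0^n,y)}$. Optional stopping for $L_t+h(w_t)$ gives
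\[
0=h(o)\ge-(n+1)+p_{(0^n,y)}\,(e^{\gamma n-\Delta}-k).
\]
Thus $p_{(0^n,y)}\le e^{-\gamma n+2\Delta}$.
\end{proof}

\subsection{Sufficiency}

\begin{lemma}\label{hit}
There is a set $\Omega_n''\subseteq[0,1]^{W\setminus G}$ of volume $1-o(1)$ such that the following holds whenever $\p|_{W\setminus G}\in\Omega''_n$. From every state and against every strategy of Y, play visits $G$ within $2n$ rounds with probability at least $e^{-\gamma n-4\Delta}$.
\end{lemma}

\begin{proof}
Let $s=\lfloor k/4\rfloor$, so that $n=o(s\Delta)$. We establish two properties that random entries outside $G$ have with probability $1-o(1)$. Together they define $\Omega_n''$.

\medskip\noindent\textbf{Few stiff states.} Call $v\notin G$ \emph{stiff} if $\min(p_v,1-p_v)<e^{-\Delta}$. The first property is that for every $w$, fewer than $s$ sequences $z$ with $|z|<k$ make $w\cdot z$ stiff. The probability that even one such $z$ exists for some periodic $w$ is at most $4\cdot64^ke^{-\Delta}=o(1)$. For a non-periodic $w$, Lemma~\ref{per} bounds the probability of $s$ such sequences by $(2\cdot4^ke^{-\Delta})^s=o(4^{-n})$.

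\medskip\noindent\textbf{Few bad words.} Let $x\in\{0,1\}^k$ end in $1$, let $y\in\{0,1\}^{k+n}$, and put
\[
v_i=w\cdot(x0^i,\,y_1\dots y_{k+i})\qquad(0\le i<n).
\]
The own word of $v_i$ ends in exactly $i$ zeros, so these states are distinct and outside $G$. Call $x$ \emph{bad for $w$} if $\prod_i(1-p_{v_i})<e^{-\gamma n-\Delta}$ for some $y$. The second property is that every $w$ has fewer than $s$ bad words.

Let $\theta=1-1/\gamma$. Then $\E(1-p_v)^{-\theta}=\gamma$ and $e^{\theta\gamma}=2\gamma$. Let $Q(w,x)$ be the average over $y$ of $\prod_i(1-p_{v_i})^{-\theta}$. If $x$ is bad for $w$, then
\[
Q(w,x)\ge2^{-n-k}e^{\theta(\gamma n+\Delta)}=2^{-k}\gamma^ne^{\theta\Delta}.
\]
Let $Q'(x)$ be the same average with the product restricted to $i>n-k$. It does not depend on $w$, and its mean is $\gamma^{k-1}$. With probability at least $1-2^{-k}$ we have $Q'(x)\le4^k\gamma^{k-1}$ for all $x$.

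Condition on the entries at all states outside $G$ whose own word ends in more than $n-k$ zeros, and suppose that these bounds on $Q'$ hold. Then $Q(w,x)$ has conditional mean at most $4^k\gamma^n$. So $x$ is bad for $w$ with conditional probability at most $8^ke^{-\theta\Delta}$. For $i\le n-k$, the own word of $v_i$ determines $i$ and $x$. Hence, for fixed $w$, the events that different words are bad are conditionally independent. The probability of $s$ bad words is therefore at most $(16^ke^{-\theta\Delta})^s=o(4^{-n})$.

\medskip\noindent\textbf{A path to $G$.} Assume both properties. Fix an initial state $w$ and a strategy of Y, which we may take to be pure. For $1\le i<k$, consider the play of $k$ rounds in which X takes the unlikely action in round $i$, cooperates in round $k$, and takes the likely action in all other rounds.

Discard $i$ if the state before round $i$ is stiff, if the state before round $k$ is stiff, or if the own word of this play is bad for $w$. For different $i$, the histories before round $i$ have different lengths, and the own words already differ before round $k$. So each of the three reasons discards fewer than $s$ indices. Since $3s<k-1$, some index remains.

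Extend its play by $n$ defections of X, and cut it at its first visit to $G$. The resulting play uses only entries outside $G$. Its probability is at least $2^{-k}e^{-2\Delta}e^{-\gamma n-\Delta}\ge e^{-\gamma n-4\Delta}$.
\end{proof}

We now set $\Omega_n=\Omega_n'\cap\Omega_n''$.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
By Lemma~\ref{hit}, after any history the expected time to reach $G$ is at most $t_0=2ne^{\gamma n+4\Delta}$. Let $N_X$ and $N_Y$ be the expected numbers of cooperations of the two players in the first $t$ rounds.

Play leaves $G$ exactly when X cooperates there, and this cannot happen at $o$. A round that starts in $G\setminus\{o\}$ is one of the first $n$ rounds, or comes at most $n$ rounds after a cooperation of Y. So the expected number of exits from $G$ is at most $\mu(\p)\,n(1+N_Y)$. Each exit accounts in expectation for at most $1+t_0$ cooperations of X before play is back in $G$. Therefore
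\[
N_X\le t_0+(1+t_0)\,\mu(\p)\,n(1+N_Y)\le t_0+1+N_Y .
\]
Thus $\E L_t\le t_0+1$ for all $t$, and $\p$ is invincible.
\end{proof}

\subsection{The Proportion of Invincible Strategies}

From now on probabilities over $\p$ refer to the cube of firm strategies. We first show that nearly every invincible strategy has a potential that is small only on a small set.

\begin{definition}[Trapping Strategy]
A strategy is trapping if it has a potential $h$ for which the set $B=\{w:h(w)<e^{\gamma n-\Delta}\}$ has at most $e^\Delta2^n$ elements.
\end{definition}

The sets of invincible and of trapping strategies are projections of semialgebraic sets, so they are measurable.

\begin{lemma}\label{trap}
The set $\mathcal N$ of invincible strategies that are not trapping has volume at most $\exp(-n^22^n)$.
\end{lemma}

\begin{proof}
Suppose not. We construct events $E_0,E_1,\dots$ of positive probability such that $E_i$ is determined by the entries in a set $Z_i$ with $|Z_i|\le i4^k$, and
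\[
\Pr(\mathcal N\mid E_i)\ge2^i\Pr(\mathcal N).
\]
This is impossible for large $i$. Let $E_0$ be the whole cube.

Given $E_i$, the displayed inequality forces $i\le2n^22^n$, so $|Z_i|\le2^{n+3k}$. By Theorem~\ref{pot} and Lemma~\ref{avoid}, the failure events for $Z_i$ cover $\mathcal N$. So one of them, say $E$, has
\[
\Pr(\mathcal N\cap E\mid E_i)\ge\frac{\Pr(\mathcal N\mid E_i)}{n4^n}.
\]
The event $E$ is determined by at most $4^k$ entries outside $Z_i$, so it is independent of $E_i$. Hence
\[
\Pr(\mathcal N\mid E_i\cap E)=\frac{\Pr(\mathcal N\cap E\mid E_i)}{\Pr(E)}\ge\frac{e^{n^2}}{n4^n}\Pr(\mathcal N\mid E_i)\ge2\Pr(\mathcal N\mid E_i).
\]
Take $E_{i+1}=E_i\cap E$.
\end{proof}

To keep play inside $B$, a trapping strategy needs many entries close to $0$ or $1$. The next lemma measures what this costs in volume.

\begin{lemma}\label{count}
The trapping strategies with $\mu(\p)>e^{-\gamma n+n^{3/4}}$ have volume at most
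\[
\exp\big(-(\gamma n+n^{3/4}/6)\,2^n\big).
\]
\end{lemma}

\begin{proof}
We ignore the null set on which an entry other than $p_o$ equals $0$ or $1$. For $w\ne o$ let
\[
c_w=-\ln\big(2\min(p_w,1-p_w)\big).
\]
These are independent standard exponential variables, and they are independent of the likely actions. We fix the likely actions at all states and bound the conditional probability.

\medskip\noindent\textbf{Step 1: fans.} A \emph{fan with first action $a$} is a set of at least $(1-1/n)2^n$ states $(x,y)$ with the following properties. Their opponent words $y$ are distinct, and their own words $x$ all begin with $a$. Moreover there is one state $v$ such that in each play $(x,y)$ from $v$, X takes at most $2\Delta$ unlikely actions.

A fan is specified by $v$ and by stating, for each $y$, either that $y$ is omitted or in which rounds the unlikely actions occur. So there are at most $\exp(O(2^n\Delta\log n))$ fans.

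In Steps 1 to 3, let $\p$ be trapping, with $h$ and $B$ as in the definition. We claim:
\begin{equation}\label{fan}
\text{if }\ \frac{2(h(v)+n)}{p(a|v)}\le H<e^{\gamma n-\Delta},\ \text{ then $h\le H$ on some fan with first action $a$.}
\end{equation}
Let Y play $y\in\{0,1\}^n$ from $v$, and condition on the first action of X being $a$. By (\ref{iter}) and Markov's inequality, with probability at least $1/2$ the final state has $h\le H$, and so lies in $B$. For all but $2^n/n$ words $y$, at most $ne^\Delta$ states of $B$ have opponent word $y$. For each such $y$, some final state $(x,y)$ with $h\le H$ has conditional probability at least $1/(2ne^\Delta)$. Its play contains at most $1+\log_2(2ne^\Delta)\le2\Delta$ unlikely actions. This proves (\ref{fan}).

\medskip\noindent\textbf{Step 2: test walks.} Let $\mathcal F$ be a fan or the set $G$, and let $J=\lceil2\Delta\rceil$. We define two auxiliary random walks $v_0,\dots,v_J$, which do not use $\p$. Choose $y\in\{0,1\}^n$ uniformly and let $v_0$ be the state of $\mathcal F$ with opponent word $y$. Abort if there is none. The \emph{free} walk then appends $J$ uniformly random rounds. The \emph{forced} walk does the same, except that the first action of X is $1$.

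Before aborted walks are discarded, the opponent word at each time is uniform and independent of the new actions of X. So the probability that $v_j$ equals a given state is at most $2^{-n-j}$ for the free walk. For the forced walk it is at most $2^{-n}$ if $j=0$, and at most $2^{1-n-j}$ if $j\ge1$.

For $w\ne o$, let the \emph{load} $\lambda(w)$ be $2^n$ times the expected number of steps in which the walk takes the unlikely action at $w$. It depends only on $\mathcal F$, the type of walk and the likely actions. Also $\sum_w\lambda(w)\le J2^n$. We claim that if $h\le H$ on $\mathcal F$ and $H\ge n$, then
\begin{equation}\label{load}
\sum_{w\ne o}\lambda(w)c_w\ge(\gamma n-\ln H-4\Delta)\,2^n .
\end{equation}

The walk aborts with probability at most $1/n$. It visits $o$ with probability at most $(J+1)2^{-n}\le1/n$. It ends in $B$ with probability at most $2^{1-J}e^\Delta\le1/n$. Consider a walk that does none of these, and let $c$ be the sum of $c_{v_j}$ over its unlikely steps. Under $\p$, its own word has probability at least $2^{-J}e^{-c}$ given its opponent word. By (\ref{path}), this probability is at most $2He^{-\gamma n+\Delta}$. So $c\ge\gamma n-\ln H-3\Delta$. Averaging over walks, and using $c_w\ge0$, gives (\ref{load}).

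\medskip\noindent\textbf{Step 3: combining two walks.} Suppose now that $\mu(\p)>e^{-\gamma n+n^{3/4}}$. We find a combination $\lambda$ of two loads such that
\begin{equation}\label{goal}
0\le\lambda\le1,\qquad\sum_w\lambda(w)\le2J2^n,\qquad\sum_w\lambda(w)c_w\ge t:=(\gamma n+n^{3/4}/5)\,2^n .
\end{equation}

\textbf{Case 1.} Some state $v$ has $h(v)\le4n$ and $p_v>1/n$. Apply (\ref{fan}) with $H=10n^2$, once to $v$ and $a=1$, and once to $o$ and $a=0$. The two fans are disjoint because their first actions differ. Let $\lambda_1,\lambda_2$ be the loads of their free walks. Step $0$ of a free walk contributes at most $1/2$ to the load on its fan, and nothing elsewhere. Step $j\ge1$ contributes at most $2^{-j-1}$. So $\lambda_1+\lambda_2\le3/2$.

Take $\lambda=\frac23(\lambda_1+\lambda_2)$. By (\ref{load}), $\sum\lambda(w)c_w\ge\frac43(\gamma n-5\Delta)2^n\ge t$.

\textbf{Case 2.} Every state with $h(v)\le4n$ has $p_v\le1/n$. Follow any play $(0^n,y)$ from $o$. Since $(1-1/n)^n\ge1/4$, induction with (\ref{path}) shows that $h\le4n$ all along it. So $h\le4n$ on $G$. Let $\lambda_1$ be the load of the forced walk from $G$. Apply (\ref{fan}) to a state $v\in G$ with $p_v=\mu(\p)$, with $a=1$ and $H=10ne^{\gamma n-n^{3/4}}$. Let $\lambda_2$ be the load of the forced walk from this fan.

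The first walk is in $G$ only at step $0$, so $\lambda_1\le1$ on $G$. At step $j\ge1$ its own word begins with $0^{n-j}1$, which determines $j$. That step contributes at most $2^{-j}$, so $\lambda_1\le1/2$ outside $G$. The own word of the second walk always contains a $1$. So $\lambda_2=0$ on $G$, and $\lambda_2\le1+\sum_{j\ge1}2^{-j}=2$ elsewhere.

Take $\lambda=\lambda_1+\lambda_2/4\le1$. By (\ref{load}),
\[
\sum\lambda(w)c_w\ge\big(\gamma n-5\Delta+\tfrac14(n^{3/4}-5\Delta)\big)2^n\ge t .
\]

\medskip\noindent\textbf{Step 4: a union bound.} Given the likely actions, the function $\lambda$ in (\ref{goal}) is determined by the case and by at most two fans. So there are at most $\exp(O(2^n\Delta\log n))$ candidates. Fix one that satisfies the first two conditions in (\ref{goal}), and let $u=1-1/n$. By concavity of the logarithm,
\[
\E\,e^{u\lambda(w)c_w}=\frac1{1-u\lambda(w)}\le(1-u)^{-\lambda(w)}=n^{\lambda(w)}.
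\]
So the third condition in (\ref{goal}) has probability at most $e^{-ut}n^{2J2^n}$. The sum over all candidates is at most $\exp(-t+O(2^n\Delta\log n))$. Since $\Delta\log n=o(n^{3/4})$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c) and (d)]
Let $I_n$ be the volume of the invincible strategies. For $0<q<1$, the condition $\mu(\p)\le q$ has probability $q^{2^n-1}$ and is independent of the entries outside $G$. So part (b) gives
\begin{equation}\label{lower}
I_n\ge\tfrac12\exp\big(-(\gamma n+5\Delta)2^n\big).
\end{equation}
By Lemmas~\ref{trap} and~\ref{count}, the invincible strategies with $\ln\mu(\p)>-\gamma n+n^{3/4}$ have volume at most $2\exp(-(\gamma n+n^{3/4}/6)2^n)$. The firm strategies with $\ln\mu(\p)<-\gamma n-n^{3/4}$ have volume $\exp(-(\gamma n+n^{3/4})(2^n-1))$. By (\ref{lower}), the sum of these two volumes is at most $\exp(-2^n)I_n$. This proves (c).

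By (c), $I_n\le2\exp(-(\gamma n-n^{3/4})(2^n-1))$. Together with (\ref{lower}), this proves (d).
\end{proof}

\subsection{Edge Cases}\label{edge}

Our definition asks for invincibility from every initial state. This implies invincibility under every rule for the first $n$ rounds, since those rounds do not affect the limit. The converse can fail on the boundary of the cube. For example, $(p_1,1,0,0)$ is excluded by Corollary~\ref{one}, yet it never loses if it opens with $D$. Such cases have volume zero.

\begin{theorem}
Let $\p$ be firm, with $0<p_w<1$ for all $w\ne o$. If $\p$ is not invincible, then Y can achieve $\lim\E L_t/t>0$ from every initial state.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{pot}, Y can achieve this from some state $(x,y)$. From any state, let Y cooperate once and then play $y$. The state before each of these last $n$ rounds contains that cooperation, so it is not $o$. Hence X plays $x$ with a probability bounded away from zero. By repeating the attempt, Y reaches $(x,y)$ in finite expected time, which does not change the limit.
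\end{proof}

So parts (c) and (d) of Theorem~\ref{main} also hold if invincibility is defined for one fixed opening.

\section{Conclusion and Future Work}

For one memory, invincibility amounts, edge cases aside, to firmness and the bound $\mu(\p)\le1-p_2$. We have shown that for large memory $n$ and typical entries outside $G$ it has the same form, with a threshold $e^{-\gamma n+o(n)}$. Almost all invincible strategies lie at this threshold: once they have defected $n$ times in a row, they resume cooperation with exponentially small probability in each round, whatever the opponent does. Their proportion among firm strategies is $\exp(-(\gamma+o(1))n2^n)$.

These results are asymptotic, and they give no numerical information for small $n$. They also leave invincibility undecided when $\ln\mu(\p)$ is within $O(n^{0.7})$ of $-\gamma n$. We have not tried to optimize this window, and the behaviour of branching random walks suggests that its true width is at most logarithmic in $n$. Deterministic strategies have volume zero and are not counted by our theorem. It would be interesting to find the corresponding asymptotics for them.

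\end{document}
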